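# On the LASSO with Standardised Discrete Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When there are more regressors than observations, the LASSO estimator need not be unique. Continuously distributed regressors give uniqueness for all responses, whereas discrete regressors with a common range typically do not, once their number $m$ exceeds a constant multiple of the sample size $n$. In this paper we show that the routine step of scaling each regressor by its sample standard deviation removes this difficulty. We assume that the entries of the raw design are independent bounded integers, and that those in each column have a common set of at least two values, each taken with probability bounded away from zero. If $\delta>0$ is fixed and $m\le\exp(n^{1/4-\delta})$, then, apart from an event of probability exponentially small in $n$, the standardised LASSO has a unique solution for every response and every bound on the $l^1$-norm up to that of the least squares fit of smallest $l^1$-norm. This solution has at most $n-1$ non-zero coefficients. The proof combines the dual problem with the linear independence of square roots over the rationals.

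KEY WORDS AND PHRASES. Discrete Regressors, Dual Problem, Littlewood–Offord Inequality, Random Polytope, Standardisation, Uniqueness, Variable Selection.

## 1 Introduction

Suppose that a response $\mathbf y\in\mathbb R^n$ is to be regressed on the columns $\mathbf x_1,\dots,\mathbf x_m$ of a matrix $\mathbf X$. The LASSO of Tibshirani (1996) takes as its estimate a solution of

$$\underset{\beta}{\text{minimise}}\quad \tfrac12\|\mathbf y-\mathbf X\beta\|_2^2\qquad\text{subject to}\qquad\|\beta\|_1\le t. \tag{1.1}$$

The relevant bounds are $0\le t\le t_0$, where $t_0=t_0(\mathbf y)$ is the smallest $l^1$-norm of a least squares estimate. If $m>n$, there may be many solutions, and they may select different variables.

Osborne, Presnell and Turlach (2000) studied this question through the dual of (1.1). Their Theorem 3.2 decides whether a given solution is unique, and their Theorem 3.5 shows that a *regular* solution, in particular a unique one, has at most $n$ non-zero entries. Further criteria for a given solution are due to Zhang *et al.* (2015). These results do not say for which designs every solution is unique and sparse.

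A sufficient condition is that the columns be in general position (Rosset *et al.*, 2004; Dossal, 2012; Tibshirani, 2013). Tibshirani (2013) showed that it holds almost surely if $\mathbf X$ has a density, and singled out discrete regressors as the main case in which non-uniqueness remains. Ali and Tibshirani (2019) treat the generalised LASSO, again under a density assumption. A necessary and sufficient condition for uniqueness for all $\mathbf y$ was found by Ewald and Schneider (2020) and extended by Schneider and Tardivel (2022). The latter authors point out that it fails for *every* matrix with entries $\pm1$ and $m>n$.

In practice, however, the LASSO is seldom applied to the raw matrix $\mathbf Z=(z_{ij})$. As in the examples of Tibshirani (1996) and Osborne *et al.* (2000), each column $\mathbf z_j$ is first replaced by

$$\mathbf x_j=\frac{\mathbf z_j-\bar z_j\mathbf 1}{s(\mathbf z_j)},\qquad s(\mathbf z)^2=\frac1n\sum_{i=1}^n(z_i-\bar z)^2. \tag{1.2}$$

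We set $\mathbf x_j=\mathbf 0$ if $\mathbf z_j$ is constant. We shall study (1.2) under the following assumption, in which $K$ is a positive integer and $\kappa>0$.

**(A)** The $z_{ij}$ are independent. For each $j$ there is a set $S_j\subset\{-K,\dots,K\}$ with at least two elements such that, for all $i$, $z_{ij}\in S_j$ and $P(z_{ij}=a)\ge\kappa$ for every $a\in S_j$.

The entries need not be identically distributed. Random signs, binary indicators and independent genotypes coded $0,1,2$ are covered, provided that no value is too rare.

Our main result is Theorem 4.1. Under (A), for fixed $0<\delta<1/4$, large $n$ and $m\le\exp(n^{1/4-\delta})$, the following holds with probability at least $1-e^{-\kappa n/5}$: for all $\mathbf y$ and all $t\le t_0$, the standardised problem has exactly one solution, and this solution has at most $n-1$ non-zero entries. Thus the regularity hypothesis of Osborne *et al.* (2000) can be dropped for these designs, and the conclusion of Tibshirani (2013) holds without a density. Since the statement is uniform in $\mathbf y$, the response may depend on the design in any way. We know of no earlier guarantee of this kind for random regressors with a fixed finite range and $m>n$.

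The result cannot be obtained from general position, which always fails once $m$ exceeds a multiple of $n^3$. It also depends on the scaling: if the columns have a common range and are only centred, then it is false as soon as $m>n/\kappa^2$.

The reason for the difference is arithmetical. The standard deviations are square roots of rational numbers, so that one linear relation between active columns splits into many rational relations (cf. the use of square roots as generic numbers by Chen and Kao, 2000). To show that so many relations are unlikely we adapt the method of Halász (1977) and Kahn *et al.* (1995) for the singularity of random matrices; see also Tao and Vu (2006) and Hunter *et al.* (2025). The additional work lies in confining the active columns to a few small sets, and in making that method apply to columns confined in this way.

Section 2 reduces the problem to a property of the dual feasible vectors. Two probabilistic lemmas are stated in Section 3, and Section 4 proves the main theorem and discusses its limits. A small example is given in Section 5. The two lemmas are proved in the appendices.

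## 2 Convex duality and standardisation

We call $\mathbf u\in\mathbb R^n$ *dual feasible* if $\|\mathbf X^T\mathbf u\|_\infty\le1$, and define its *active set* by

$$\sigma(\mathbf u)=\{j:|\mathbf x_j^T\mathbf u|=1\}.$$

**Definition 2.1.** $\mathbf X$ has *property* (U) if the columns $\mathbf x_j$, $j\in\sigma(\mathbf u)$, are linearly independent for every dual feasible $\mathbf u$.

The next result is a form of the criterion of Ewald and Schneider (2020). It holds for any matrix, and we include the short proof.

**Lemma 2.2.** *(a) If* (U) *holds, then for all $\mathbf y$ and $0\le t\le t_0$ problem* (1.1) *has a unique solution, and the columns on which it is non-zero are linearly independent.*

*(b) If $\mathbf u$ is dual feasible and its active columns are dependent, then for some $\mathbf y$ and $t<t_0$ there are infinitely many solutions, one of which has $|\sigma(\mathbf u)|$ non-zero entries.*

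*Proof.* (a): By strict convexity all solutions have the same fit. They all have norm $t$, since a solution of smaller norm would be a least squares estimate of norm less than $t_0$. Hence $t$ is the smallest $l^1$-norm of a vector with this fit. Linear programming duality gives a dual feasible $\mathbf u$ with $\mathbf u^T\mathbf X\beta=t=\|\beta\|_1$ for every solution $\beta$. Every solution therefore vanishes outside $\sigma(\mathbf u)$, and by (U) it is determined by its fit.

(b): By projection we may take $\mathbf u\ne\mathbf 0$ in the column space of $\mathbf X$. Put $\beta^*_j=\mathbf x_j^T\mathbf u$ on $\sigma(\mathbf u)$ and $\beta^*_j=0$ elsewhere, and let $t=|\sigma(\mathbf u)|$ and $\mathbf y=\mathbf X\beta^*+\mathbf u$. If $\|\beta\|_1\le t$, then $\mathbf u^T\mathbf X(\beta^*-\beta)\ge0$, whence $\|\mathbf y-\mathbf X\beta\|_2\ge\|\mathbf u\|_2$. So $\beta^*$ is a solution and $t<t_0$. Let $\eta\ne\mathbf 0$ be a null vector of $\mathbf X$ supported on $\sigma(\mathbf u)$. Then $\eta^T\beta^*=\mathbf u^T\mathbf X\eta=0$, so that $\beta^*+\epsilon\eta$ has norm $t$ and is a solution for all small $\epsilon$. □

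Now let $\mathbf X$ be given by (1.2), with $\mathbf Z$ an integer matrix. The columns of $\mathbf X$ are orthogonal to $\mathbf 1$, so its rank is at most $n-1$ and we need only consider $\mathbf u\perp\mathbf 1$. Write

$$G_{\mathbf u}(\mathbf z)=|\mathbf u^T\mathbf z|-s(\mathbf z).$$

Such a $\mathbf u$ is dual feasible if and only if $G_{\mathbf u}(\mathbf z_j)\le0$ for all $j$, and then $G_{\mathbf u}(\mathbf z_j)=0$ for $j\in\sigma(\mathbf u)$.

If (U) fails, some active set contains a *circuit*, i.e. a minimal set $J$ of indices of dependent columns. In that case $|J|\le n$, no $\mathbf z_j$ with $j\in J$ is constant, and

$$\mathcal N_J=\Big\{\mathbf c\in\mathbb R^J:\sum_{j\in J}c_j\mathbf z_j\in\mathbb R\mathbf 1\Big\}$$

is a line spanned by an integer vector $\mathbf c$ with no zero entry.

For a non-constant integer vector $\mathbf z$, the number $N(\mathbf z)=n^2s(\mathbf z)^2=n\sum z_i^2-(\sum z_i)^2$ is a positive integer. We call its square-free part the *class* of $\mathbf z$.

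**Lemma 2.3.** *Let $J\subset\sigma(\mathbf u)$ be a circuit, let $\mathbf c$ be as above and put $\theta_j=\mathbf x_j^T\mathbf u$. Then for each class $d$,*

$$\sum_{j\in J:\ \mathbf z_j\text{ has class }d}\theta_j\sqrt{N(\mathbf z_j)/d}\;c_j=0. \tag{2.1}$$

*Proof.* The inner product of $\mathbf u$ with $\sum c_j(\mathbf z_j-\bar z_j\mathbf 1)=\mathbf 0$ gives $\sum c_j\theta_j\sqrt{N(\mathbf z_j)}=0$. Thus the left sides of (2.1), which are integers, sum to zero after multiplication by $\sqrt d$. Square roots of distinct square-free positive integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). □

## 3 Active sets of random designs

From now on we assume (A) and fix $0<\delta<1/4$. We put

$$L=n^{1/4-\delta},\qquad D=10n\log n,\qquad \zeta=n^{-3/8},\qquad\mu=n^{-1/4},\qquad \ell_0=\frac{\kappa n}{4L},$$

and assume that $m\le e^L$ and that $n$ is large in terms of $K,\kappa,\delta$. Constants $C$, and all $O$ and $o$ terms, depend on these three parameters only.

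### 3.1 Covering the active sets

Let $\Omega=\{-K,\dots,K\}^n$ and let $\Omega_d$ be the set of vectors of class $d$ in $\Omega$. On $\Omega$ we have $s(\mathbf z)\le K$, so only $d\le K^2n^2$ occur. Let $P_j$ be the law of $\mathbf z_j$ and $M=\sum_jP_j$. Thus $M(B)$ is the expected number of columns in $B$.

There are too many subsets of columns for a direct union bound. The following lemma, proved in Appendix A, replaces them by subsets of a few sets, each of which contains about $n$ columns and is spread over many classes.

**Lemma 3.1.** *There is a non-random family $\mathcal B$ of subsets of $\Omega$ with the following properties:*

*(a) $|\mathcal B|\le L^{n/2}n^{o(n)}$.*

*(b) $M(B)\le CD$ and $M(B\cap\Omega_d)\le C\zeta D$ for all $B\in\mathcal B$ and all $d$.*

*(c) With probability at least $1-n^{-2n}$, for every dual feasible $\mathbf u$ and every $J\subset\sigma(\mathbf u)$ with $|J|\le n$, some $B\in\mathcal B$ contains all the $\mathbf z_j$, $j\in J$.*

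### 3.2 Linear relations between confined columns

Fix two values $a_j<a_j'$ in each $S_j$ and put $g_j=a_j'-a_j$. Given $J$, let $\mathbf Y=(Y_j)_{j\in J}$ have independent entries, where $Y_j$ equals each of $\pm g_j$ with probability $\mu/2$ and is zero otherwise. Define

$$q(\mathbf c)=P(\mathbf Y^T\mathbf c=0),\qquad p=1+16\mu/\kappa^2.$$

Requiring a column to lie in $B$ makes its entries dependent. The next lemma, proved in Appendix B, shows that little is lost by this. In it, $\mathbf z_{T,j}$ denotes the part of $\mathbf z_j$ in the rows $T$.

**Lemma 3.2.** *There is a $\gamma\le C\mu^{1/2}$ such that the following holds. Let $|J|\ge\ell_0$ and let $\mathbf c\in\mathbb Z^J$ have no zero entry. Then for any set of rows $T$, any real $\alpha$ and any sets $B_j$,*

$$P\Big(\mathbf z_{T,j}\in B_j\ \forall j\in J,\ \ \sum_{j\in J}c_jz_{ij}=\alpha\ \forall i\in T\Big)\le\{\gamma q(\mathbf c)\}^{|T|}\prod_{j\in J}P(\mathbf z_{T,j}\in B_j)^{1/p}.$$

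We use it as follows. Fix $B\in\mathcal B$ and $J$ with $|J|\ge\ell_0$, and let $\mathcal I$ be the event that $\mathbf z_j\in B$ for all $j\in J$. For $T\subset\{2,\dots,n\}$, let $\mathcal F_T$ be generated by the rows outside $T$, and put

$$W_T=\prod_{j\in J}P(\mathbf z_j\in B\mid\mathcal F_T)^{1/p},\qquad \pi_J=\prod_{j\in J}P_j(B)^{1/p}.$$

Apply Lemma 3.2 conditionally on $\mathcal F_T$, with $\alpha=\sum c_jz_{1j}$. This gives

$$P(\mathcal I,\ \mathbf c\in\mathcal N_J\mid\mathcal F_T)\le\{\gamma q(\mathbf c)\}^{|T|}W_T,\qquad EW_T\le\pi_J. \tag{3.1}$$

The second bound follows from the independence of the columns and Jensen's inequality.

Since $(p-1)L\to0$, Hölder's inequality gives $\sum_jP_j(B)^{1/p}\le m^{1-1/p}M(B)^{1/p}\le CD$. Using $\sum_\ell n^\ell/\ell!=e^n$, we obtain

$$\sum_{|J|\le n}\pi_J\le\sum_{\ell\le n}\frac{(CD)^\ell}{\ell!}\le e^n(C\log n)^n=n^{o(n)}. \tag{3.2}$$

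We shall also use an observation of Odlyzko (1988). If a random vector in $\mathbb R^r$ has independent entries with no atom of mass above $1-\epsilon$, then it lies in a given subspace of dimension $k$ with probability at most $(1-\epsilon)^{r-k}$. Indeed, on that subspace some $k$ coordinates determine the others.

## 4 Characteristics of solutions

### 4.1 Uniqueness and the number of non-zero coefficients

**Theorem 4.1.** *Let $\mathbf Z$ satisfy* (A) *and let $\mathbf X$ be given by* (1.2). *Suppose that $0<\delta<1/4$, $n\ge n_0(K,\kappa,\delta)$ and $m\le\exp(n^{1/4-\delta})$. Then $\mathbf X$ has property* (U) *with probability at least $1-e^{-\kappa n/5}$. On this event, for every $\mathbf y\in\mathbb R^n$ and every $0\le t\le t_0(\mathbf y)$, problem* (1.1) *has a unique solution, and that solution has at most $n-1$ non-zero entries.*

*Proof.* By Lemma 2.2 it suffices to prove the first assertion. Suppose that the event in Lemma 3.1(c) occurs and that (U) fails. Then some active set contains a circuit $J$, whose columns lie in some $B\in\mathcal B$. Let $\ell=|J|$, let the integer vector $\mathbf c$ span $\mathcal N_J$, and let $k$ be the number of classes among these columns. Put

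$$\rho=2e^{-\delta\mu n},\qquad k_0=n^{1/4}\log^2n.$$

We bound the probabilities of four cases, which exhaust all possibilities. In Cases 2 and 3 we write $\mathbf d_i=(z_{ij}-z_{1j})_{j\in J}$ for $2\le i\le n$, so that $\mathcal N_J$ is the orthogonal complement of $\mathbf d_2,\dots,\mathbf d_n$.

*Case 1: $\ell<\ell_0$.* Some $\mathbf z_j$, $j\in J$, lies in the span of $\mathbf 1$ and the other columns of $J$. By Odlyzko's bound, the probability of this case is at most

$$\sum_{\ell<\ell_0}m^\ell\,\ell\,(1-\kappa)^{n-\ell}\le n^2e^{\kappa n/4-\kappa n/2}=n^2e^{-\kappa n/4}.$$

*Case 2: $\ell\ge\ell_0$ and $q(\mathbf c)\ge\rho$.* Here we exchange rows for copies of $\mathbf Y$, following Kahn *et al.* (1995). Fix $B$ and $J$, and put

$$h=\lfloor(1-\delta)n\rfloor,\qquad h'=\max(0,h-n+\ell)\le h.$$

Let $\mathbf Y_1,\dots,\mathbf Y_{h'}$ be copies of $\mathbf Y$, independent of each other and of $\mathbf Z$.

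Fix an integer vector $\mathbf c$ with no zero entry and $q(\mathbf c)\ge\rho$. If $h'>0$, then $\ell-h'\ge\delta n$. Hence $\mathbf Y$ lies in a given subspace of dimension less than $h'$ with probability at most $(1-\mu)^{\delta n}\le q(\mathbf c)/2$. Exposing the copies one at a time, we see that they are linearly independent and orthogonal to $\mathbf c$ with probability at least $\{q(\mathbf c)/2\}^{h'}$.

Suppose that this happens and that $\mathcal N_J=\mathbb R\mathbf c$. The copies can then be completed to a basis of $\mathbf c^\perp$ by $\ell-1-h'$ of the $\mathbf d_i$. This leaves $n-\ell+h'\ge h$ of the rows $2,\dots,n$ unused. Let $\Lambda_T$ be the orthogonal complement of the copies and of the $\mathbf d_i$ with $i\notin T$. We have shown that $\Lambda_T=\mathbb R\mathbf c$ for some $T\subset\{2,\dots,n\}$ of size $h$.

Since $\Lambda_T$ is determined by $\mathcal F_T$ and the copies, (3.1) gives

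$$\{q(\mathbf c)/2\}^{h'}P(\mathcal I,\ \mathcal N_J=\mathbb R\mathbf c)\le\{\gamma q(\mathbf c)\}^h\sum_{|T|=h}E\big[W_T\,I(\Lambda_T=\mathbb R\mathbf c)\big].$$

Divide by $\{q(\mathbf c)/2\}^{h'}$, use $q(\mathbf c)^{h-h'}\le1$, and sum over the lines $\mathbb R\mathbf c$. For each $T$ the events on the right are disjoint, so the sum is at most $4^n\gamma^h\pi_J$. By Lemma 3.1(a) and (3.2), the probability of Case 2 is at most

$$|\mathcal B|\,4^n\gamma^hn^{o(n)}\le n^{(1/8-\delta/2)n-(1-\delta)n/8+o(n)}=n^{-3\delta n/8+o(n)}.$$

*Case 3: $\ell\ge\ell_0$, $q(\mathbf c)<\rho$ and $n-\ell+k\ge k_0$.* Fix $B$ and $J$. Fix also the values of $\theta_j$ and $N(\mathbf z_j)$ for $j\in J$, which can be done in at most $(2K^2n^2)^n$ ways. The $k$ equations (2.1) have disjoint supports, so they define a fixed subspace $V$ of dimension $\ell-k$. By Lemma 2.3, $\mathbf c\in V$.

Within $V$, the line $\mathbb R\mathbf c$ is cut out by $\ell-k-1$ of the equations $\mathbf d_i^T\mathbf c=0$. The remaining rows among $2,\dots,n$ form a set $T$ of size $n-\ell+k\ge k_0$.

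For a given $T$, consider the event that the $\mathbf d_i$, $i\notin T$, cut out of $V$ a line spanned by an integer vector $\mathbf c$ with no zero entry and $q(\mathbf c)<\rho$. This event and the line are $\mathcal F_T$-measurable. By (3.1), the probability that it occurs together with $\mathcal I$ and $\mathbf c\in\mathcal N_J$ is at most $\rho^{k_0}\pi_J$. The probability of Case 3 is therefore at most

$$|\mathcal B|\,(2K^2n^2)^n\,2^n\rho^{k_0}n^{o(n)}\le\exp\{-\delta n\log^2n+O(n\log n)\}.$$

*Case 4: $n-\ell+k<k_0$.* Now $\ell>n-k_0$ and $k<k_0$. There are at most $(K^2n^2+1)^{k_0}=e^{o(n)}$ possible sets of classes. By Lemma 3.1(b), the part of $B$ belonging to any such set has $M$-measure at most $Ck_0\zeta D$. Since $k_0\zeta=n^{-1/8+o(1)}$, the probability of Case 4 is at most

$$|\mathcal B|\,e^{o(n)}\sum_{n-k_0<\ell\le n}\frac{(Ck_0\zeta D)^\ell}{\ell!}\le n^{(1/8-\delta/2)n-n/8+o(n)}=n^{-\delta n/2+o(n)}.$$

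For large $n$, these four bounds and $n^{-2n}$ add up to less than $e^{-\kappa n/5}$. □

**Remark 4.2: Penalised problems.** Let $F$ be strictly convex on $\mathbb R^n$ and let $\lambda>0$. All minimisers of $F(\alpha\mathbf 1+\mathbf X\beta)+\lambda\|\beta\|_1$ have the same $\alpha$ and the same $\mathbf X\beta$, and each $\beta$ has the least $l^1$-norm for this fit. The proof of Lemma 2.2(a) therefore applies. On the event of Theorem 4.1 there is at most one minimiser, with at most $n-1$ non-zero entries in $\beta$, simultaneously for all $F$ and $\lambda$. This includes penalised logistic and Poisson regression.

### 4.2 The role of the scaling

Without division by $s(\mathbf z_j)$, both conclusions fail when $m$ is only a multiple of $n$. The following argument is a variant of the observation of Schneider and Tardivel (2022) on sign matrices.

**Proposition 4.3.** *Assume* (A) *with all $S_j$ equal to $S$, and let $n\ge2$ and $m>n/\kappa^2$. Take as design either $\mathbf Z$ or the matrix of its centred columns. With probability at least $1-e^{-n/4}$ there are $\mathbf y$ and $t<t_0$ for which* (1.1) *has infinitely many solutions, one of them with at least $\kappa^2m$ non-zero entries.*

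*Proof.* For either design, $\mathbf u=(1,-1,0,\dots,0)^T/(\max S-\min S)$ is dual feasible. The columns are active independently, each with probability at least $2\kappa^2$. By Chernoff's bound, $|\sigma(\mathbf u)|\ge\kappa^2m>n$ except with probability $e^{-\kappa^2m/4}$. Now apply Lemma 2.2(b). □

**Remark 4.4: General position.** The triple $(\sum z_i,\sum z_i^2,z_1)$ takes $O(n^2)$ values on $\Omega$. If $m>Cn^3$, then some $n$ columns share it. After standardisation they have the same first entry, and so lie in an affine subspace of dimension $n-2$. Hence the columns are never in general position in this range.

**Remark 4.5: Limits of the result.** Suppose that the $S_j$ are equal. If two columns coincide and are not constant, then (U) fails, as one sees by taking $\mathbf u=\mathbf x_j/n$ for one of them. For $m\ge2$ this has probability at least $\kappa^{2n}$, so the exponential order of the failure probability is correct. It has probability tending to one if $m\kappa^n\to\infty$, so $\log m$ cannot exceed a multiple of $n$. We have not determined what happens for $\log m$ between $n^{1/4}$ and $n$. Note also that the theorem concerns the exact standardisation (1.2), and gives no bound on the conditioning of the active columns.

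## 5 An example

Take $n=4$ and seven binary regressors: $(1,1,0,0)^T$, $(1,0,1,0)^T$, $(1,0,0,1)^T$ and the four unit vectors. After centring, the first three form an orthonormal basis of $\mathbf 1^\perp$. In this basis the other four are, up to sign, the vectors $\frac12(\pm1,\pm1,\pm1)^T$.

For the centred design, dual feasibility means that $\|\mathbf u\|_\infty\le1$ and $\|\mathbf u\|_1\le2$ in these coordinates. Four columns are active at $\mathbf u=(1,1,0)^T$. Since the rank is three, some response has many solutions.

After standardisation, the conditions on $\mathbf v=2\mathbf u$ are $\|\mathbf v\|_\infty\le1$ and $\|\mathbf v\|_1\le\sqrt3$. At most one of the first three columns is now active, because $\sqrt3<2$. If $\|\mathbf v\|_1=\sqrt3$, then $\mathbf v$ has at most one zero entry. Hence at most two of the last four columns are active, and if there are two, then up to sign they differ only in the position of that zero. In each case the active columns are independent, and (U) holds.

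Standardisation alone does not guarantee this. If we keep only the columns with directions $(1,0,0)$, $(0,1,0)$, $(1,1,1)$ and $(-1,-1,1)$, then all four are active at $\mathbf v=(1,-1,\sqrt3)^T$. In the full design this vector is excluded by the third column. The inactive columns thus play a part, and Lemma 3.1 is the means by which we take them into account.

## A Proof of the covering lemma

We show that enlarging the set $\{G_{\mathbf u}>0\}$ slightly multiplies its measure by at most a constant, and that the enlarged set is spread over many classes. The vector $\mathbf u$ can then be rounded coarsely. That an empty half-space has small measure is familiar from Haussler and Welzl (1987). The removal of large coordinates is the critical index device of Servedio (2007), and for random rounding in nets see Livshyts (2021).

Fix $j$ and a set $I$ of at least $n/2$ rows, and put $\phi=\kappa/(8L)$. Given $\mathbf z\in S_j^n$, form $\mathbf z'$ by replacing each $z_i$, $i\in I$, independently with probability $\phi$, by a fresh copy of $z_{ij}$. If $\mathbf z$ has law $P_j$, then $(\mathbf z,\mathbf z')$ and $(\mathbf z',\mathbf z)$ have the same law.

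**Lemma A.1.** *For every $\mathbf z\in S_j^n$ and every $d$, we have $P(\mathbf z'\in\Omega_d\mid\mathbf z)\le\zeta$ and $P(\bar z'=\bar z\mid\mathbf z)\le\zeta$.*

*Proof.* Let $Q$ be the set of rows that are resampled and receive one of the values $a_j,a_j'$. Its expected size is at least $\kappa\phi n$. By Chebyshev's inequality, $|Q|\ge\kappa\phi n/2$ except with probability $CL/n$.

Condition on such a $Q$ and on the entries outside it. The entries in $Q$ are independent and take each of the two values with probability at least $\kappa$. By the Berry–Esseen theorem, every atom of $\Sigma=\sum z_i'$ then has mass at most $C(L/n)^{1/2}=Cn^{-3/8-\delta/2}$. This proves the second bound.

On $Q$ we have $z_i'^2=(a_j+a_j')z_i'-a_ja_j'$. It follows that

$$\{2\Sigma-n(a_j+a_j')\}^2+4N(\mathbf z')=H,$$

where the integer $H=O(n^2)$ is fixed by the conditioning. If $N(\mathbf z')=dr^2>0$, then $2\Sigma-n(a_j+a_j')+2r\sqrt{-d}$ is an algebraic integer of norm $H$ in $\mathbb Q(\sqrt{-d})$. This field has at most six units, and its number of ideals of norm $H$ is at most the number of divisors of $H$, which is $n^{o(1)}$. So only $n^{o(1)}$ values of $\Sigma$ are possible, and the first bound follows. □

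For $\mathbf u\in\mathbb R^n$, let $\bar u$ be the mean of the $u_i$ over $I$, and put

$$v^2=\sum_{i\in I}(u_i-\bar u)^2,\qquad b=\max(v,n^{-3}).$$

**Lemma A.2.** *Suppose that $|u_i-\bar u|\le b/L$ for all $i\in I$, and that $0<w\le\kappa b/(8\sqrt L)$. Then for all real $\tau$ and all $d$,*

$$M\{G_{\mathbf u}\ge\tau-w\}\le8M\{G_{\mathbf u}\ge\tau\}+1, \tag{A.1}$$

$$M(\{G_{\mathbf u}\ge\tau-w\}\cap\Omega_d)\le8\zeta M\{G_{\mathbf u}\ge\tau\}+1. \tag{A.2}$$

*Proof.* Fix $j$. For a non-constant $\mathbf z\in S_j^n$, choose $\theta=\pm1$ with $\theta\mathbf u^T\mathbf z\ge0$ and define

$$\psi_i(a)=\theta u_ia-\frac{(a-\bar z)^2}{2ns(\mathbf z)},\qquad a\in S_j.$$

We have $s(\mathbf z')-s(\mathbf z)\le\{s(\mathbf z')^2-s(\mathbf z)^2\}/\{2s(\mathbf z)\}$ and $s(\mathbf z')^2=n^{-1}\sum(z_i'-\bar z)^2-(\bar z'-\bar z)^2$. Hence

$$G_{\mathbf u}(\mathbf z')-G_{\mathbf u}(\mathbf z)\ge\Delta+\frac{(\bar z'-\bar z)^2}{2K},\qquad\Delta=\sum_{i\in I}\{\psi_i(z_i')-\psi_i(z_i)\}. \tag{A.3}$$

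Let $r_i=\max\psi_i-\min\psi_i$ and $R^2=\sum_{i\in I}r_i^2$. Comparing $\psi_i(a_j)$ with $\psi_i(a_j')$ shows that $r_i\ge|u_i-u^*|$ for a number $u^*$ not depending on $i$. Thus $R\ge v$. Moreover $|r_i-r_{i'}|\le2K|u_i-u_{i'}|$, so that

$$\max_{i\in I}r_i\le R\sqrt{2/n}+4Kb/L. \tag{A.4}$$

Call $\mathbf z$ *typical* if it is not constant and

$$\Big|\sum_{i\in I}\{\psi_i(z_i)-E\psi_i(z_{ij})\}\Big|\le\sqrt L\,R,$$

where the functions $\psi_i$ are held fixed in the expectation. These functions depend on $\mathbf z$ only through $(\theta,\bar z,s(\mathbf z))$, which takes $O(n^2)$ values. By Hoeffding's inequality and a union bound, the atypical vectors have $P_j$-measure at most $Cn^2e^{-2L}+C(1-\kappa)^n\le e^{-L}$.

We claim that for typical $\mathbf z$,

$$P\{G_{\mathbf u}(\mathbf z')\ge G_{\mathbf u}(\mathbf z)+w\mid\mathbf z\}\ge1/8. \tag{A.5}$$

Suppose first that $R\ge b$. Given $\mathbf z$, the terms of $\Delta$ are independent and $|E\Delta|\le\phi\sqrt L\,R=\kappa R/(8\sqrt L)$. Each $z_i'$, $i\in I$, takes every value in $S_j$ with probability at least $\phi\kappa$, so

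$$\operatorname{Var}\Delta\ge\phi\kappa R^2/2=\{\kappa R/(4\sqrt L)\}^2.$$

By (A.4) each term is bounded by $CR/L$, which is of smaller order than the standard deviation. By the Berry–Esseen theorem, $\Delta$ exceeds its mean by one standard deviation with probability at least $0.158-o(1)\ge1/8$. In that event $\Delta\ge\kappa R/(8\sqrt L)\ge w$.

If $R<b$, then $b=n^{-3}$ and $|\Delta|\le\sqrt n\,R\le n^{-5/2}$. By Lemma A.1, $|\bar z'-\bar z|\ge1/n$ with probability at least $1-\zeta$. The lower bound in (A.3) is then at least $1/(2Kn^2)-n^{-5/2}\ge w$. This proves (A.5).

Now let $\mathbf z$ have law $P_j$, and let $E$ be the set of typical vectors with $G_{\mathbf u}\ge\tau-w$. By (A.5), $P_j(E)\le8P_j\{G_{\mathbf u}\ge\tau\}$. By (A.5), exchangeability and Lemma A.1,

$$\tfrac18P_j(E\cap\Omega_d)\le P\{\mathbf z\in\Omega_d,\ G_{\mathbf u}(\mathbf z')\ge\tau\}=P\{G_{\mathbf u}(\mathbf z)\ge\tau,\ \mathbf z'\in\Omega_d\}\le\zeta P_j\{G_{\mathbf u}\ge\tau\}.$$

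Add the atypical vectors, sum over $j$ and use $me^{-L}\le1$. □

*Proof of Lemma 3.1.* We first list the candidates for $\mathcal B$. Let $\|\mathbf u\|_\infty\le3K$. Starting with $I=\{1,\dots,n\}$, delete from $I$ the first index for which $|u_i-\bar u|>b/L$, recompute $\bar u$, $v$ and $b$, and repeat as long as possible.

Each deletion multiplies $v^2$ by at most $1-L^{-2}$, and requires $v>n^{-3}/L$. Initially $v\le3K\sqrt n$, so there are $O(L^2\log n)$ deletions. At the end $|I|\ge n/2$, and Lemma A.2 applies with $w$ equal to the power of two in $\big(\kappa b/(16\sqrt L),\,\kappa b/(8\sqrt L)\big]$. Put

$$\eta=\frac{w}{K\sqrt{n\log n}}\ge n^{-4},$$

and let $\tilde{\mathbf u}$ be obtained by rounding each $u_i$ up or down to a multiple of $\eta$. The candidates are $\Omega$ and all the sets $\{G_{\tilde{\mathbf u}}\ge-w\}$ that arise in this way. We let $\mathcal B$ consist of the candidates that satisfy (b), with a constant $C$ large enough for the bounds found below.

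(a): There are $O(\log n)$ choices for $w$ and $e^{o(n)}$ choices for $I$. There are at most $n^5$ choices for each $\tilde u_i$ with $i\notin I$, and for the multiple $\tilde u^*$ of $\eta$ nearest to $\bar u$. Together these contribute a factor $e^{o(n)}$. Finally, $((\tilde u_i-\tilde u^*)/\eta)_{i\in I}$ is an integer vector of Euclidean norm at most $v/\eta+2\sqrt n\le C\sqrt{nL\log n}$. By comparison of volumes there are at most $(CL\log n)^{n/2}$ such vectors.

(c): Consider the points $\mathbf u'\in n^{-7}\mathbb Z^n$ with $\|\mathbf u'\|_\infty\le3K$, of which there are at most $n^{8n}$. A set of $M$-measure greater than $D$ contains no column with probability at most $e^{-D}=n^{-10n}$. So, with probability at least $1-n^{-2n}$, each of the sets $\{G_{\mathbf u'}\ge n^{-5}\}$ either contains a column or has measure at most $D$. Assume that this is so.

Let $\mathbf u\perp\mathbf 1$ be dual feasible with $\|\mathbf u\|_\infty\le3K$. For the nearest $\mathbf u'$ we have $|G_{\mathbf u}-G_{\mathbf u'}|<n^{-5}$ on $\Omega$. Hence $\{G_{\mathbf u'}\ge n^{-5}\}$ contains no column, and

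$$M\{G_{\mathbf u}\ge2n^{-5}\}\le D. \tag{A.6}$$

Suppose that some dual feasible $\mathbf u\perp\mathbf 1$ has $\|\mathbf u\|_\infty>3K$. Shrink it until $\|\mathbf u\|_\infty=3K$, say $|u_i|=3K$; it remains dual feasible. Whatever the other entries of $\mathbf z_j$, one of the choices $z_{ij}=a_j,a_j'$ gives $|\mathbf u^T\mathbf z_j|\ge3K/2$, and hence $G_{\mathbf u}(\mathbf z_j)\ge1/2$. So $\kappa m\le D$ by (A.6). Lemma A.1 also gives $P_j(\Omega_d)\le\zeta$. Thus $\Omega\in\mathcal B$, and (c) is trivial.

It remains to treat $\|\mathbf u\|_\infty\le3K$. Since $w\ge2n^{-5}$, (A.6) and repeated use of (A.1) give

$$M\{G_{\mathbf u}\ge-kw\}\le9^{k+1}D,\qquad k=-1,0,1,\dots$$

Round the entries of $\mathbf u$ independently at random, so that $E\tilde{\mathbf u}=\mathbf u$, and put $B=\{G_{\tilde{\mathbf u}}\ge-w\}$. For each $\mathbf z\in\Omega$ and $k\ge1$, Hoeffding's inequality gives

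$$P\{|(\tilde{\mathbf u}-\mathbf u)^T\mathbf z|\ge kw\}\le2n^{-2k^2}.$$

The columns in $J$ have $G_{\mathbf u}(\mathbf z_j)=0$, so they all lie in $B$ except with probability $2/n$. A vector with $-(k+2)w\le G_{\mathbf u}(\mathbf z)<-(k+1)w$ lies in $B$ with probability at most $2n^{-2k^2}$. Therefore

$$E\,M(B\cap\{G_{\mathbf u}<-2w\})\le\sum_{k\ge1}2\cdot9^{k+3}Dn^{-2k^2}=o(1).$$

Consequently there is a rounding for which $B$ contains the columns in $J$ and $M(B\cap\{G_{\mathbf u}<-2w\})\le1$. For this rounding $M(B)\le9^3D+1$, and (A.2) with $\tau=-w$ gives $M(B\cap\Omega_d)\le8\cdot9^2\zeta D+2$. As $\zeta D\ge1$, we have $B\in\mathcal B$. □

## B Proof of the inequality for confined columns

We prove Lemma 3.2 in three steps, writing $\ell=|J|$. The first step is the comparison argument of Halász (1977) and Kahn *et al.* (1995). It uses the fact that $|E+F|\ge\min(1,|E|+|F|)$ for non-empty closed subsets of $\mathbb R/\mathbb Z$, where $|\cdot|$ is Lebesgue measure (Macbeath, 1953). The third is the usual tensorisation of an inequality of Brascamp–Lieb type.

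*Step 1: comparison with $\mathbf Y$.* Let $J'\subset J$ have $r$ elements. Let $\xi_j\in S_j$, $j\in J'$, be independent and take every value in $S_j$ with probability at least $\kappa/2$. Put $q'=P(\sum_{J'}c_jY_j=0)$. We show that

$$P\Big(\sum_{j\in J'}c_j\xi_j=\alpha\Big)\le(C\mu^{1/2}+e^{-2\mu r})\,q'. \tag{B.1}$$

This is trivial if $r=0$. Otherwise let $f(\omega)=\sum_{J'}\sin^2(\pi c_jg_j\omega)$ on $\mathbb R/\mathbb Z$, and let $\lambda=\kappa^2/2$. Then $0\le f\le r$ and $\int f=r/2$.

We have $|Ee^{2\pi\mathrm i\omega c_j\xi_j}|^2\le1-\kappa^2\sin^2(\pi c_jg_j\omega)$. By Fourier inversion, the left side of (B.1) is therefore at most $\int e^{-\lambda f}$. On the other hand, using Jensen's inequality in the last step,

$$q'=\int\prod_{j\in J'}\{1-2\mu\sin^2(\pi c_jg_j\omega)\}\,d\omega\ge\int e^{-4\mu f}\ge e^{-2\mu r}.$$

Let $E_\tau=\{f\le\tau\}$ and $k=\lfloor\{\lambda/(16\mu)\}^{1/2}\rfloor$. Since $\sqrt f$ is subadditive, the $k$-fold sum of $E_\tau$ lies in $E_{k^2\tau}$. If $k^2\tau\le r/4$, the latter set has measure at most $2/3$, because $f\le r$ and $\int f=r/2$. In this range it follows that $|E_\tau|\le|E_{k^2\tau}|/k$. Hence

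$$\int e^{-\lambda f}=\int_0^\infty\lambda e^{-\lambda\tau}|E_\tau|\,d\tau\le\frac1k\int e^{-\lambda f/k^2}+e^{-\lambda r/(4k^2)}\le\frac{q'}k+e^{-4\mu r},$$

which gives (B.1).

*Step 2: one row.* Put $\gamma=C\mu^{1/2}+e^{-2\mu\ell_0}$, with $C$ as in (B.1). Since $\mu\ell_0\ge\kappa\sqrt n/4$, we have $\gamma=O(\mu^{1/2})$. We claim that for any row $i$ and any functions $F_j\ge0$ on $S_j$,

$$E\Big[I\Big(\sum_{j\in J}c_jz_{ij}=\alpha\Big)\prod_{j\in J}F_j(z_{ij})\Big]\le\gamma q(\mathbf c)\prod_{j\in J}\|F_j\|_p, \tag{B.2}$$

where $\|F_j\|_p^p=EF_j(z_{ij})^p$.

We may assume that $EF_j(z_{ij})=1$. The left side is then $P(\sum c_j\xi_j=\alpha)$, where the $\xi_j$ are independent and $\xi_j$ has density $F_j$ with respect to the law of $z_{ij}$. Let $J'$ be the set of $j$ for which $\xi_j$ takes every value in $S_j$ with probability at least $\kappa/2$, and let $r=|J'|$.

Requiring $\mathbf Y$ to vanish outside $J'$ shows that $q(\mathbf c)\ge(1-\mu)^{\ell-r}q'\ge e^{-2\mu(\ell-r)}q'$. Condition on the $\xi_j$ outside $J'$ and apply (B.1). This bounds the left side of (B.2) by $\gamma q(\mathbf c)e^{4\mu(\ell-r)}$.

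For $j\notin J'$, the laws of $\xi_j$ and $z_{ij}$ are at total variation distance at least $\kappa/2$. Pinsker's inequality gives $E\log F_j(\xi_j)\ge\kappa^2/2$, and so

$$\|F_j\|_p^p=EF_j(\xi_j)^{p-1}\ge e^{(p-1)\kappa^2/2}=e^{8\mu}.$$

As $p\le2$, we have $\|F_j\|_p\ge e^{4\mu}$ for $j\notin J'$. Also $\|F_j\|_p\ge1$ for every $j$. This proves (B.2).

*Step 3: several rows.* Let the $F_j$ now be non-negative functions of $\mathbf z_{T,j}$, and impose the linear equation in every row of $T$. Apply (B.2) to one row, holding the others fixed. This produces a factor $\gamma q(\mathbf c)$ and replaces each $F_j$ by its $p$-norm in that row. The new function of the remaining rows has the same overall $p$-norm as $F_j$. After $|T|$ such steps we obtain the bound $\{\gamma q(\mathbf c)\}^{|T|}\prod_j\|F_j\|_p$. Taking $F_j$ to be the indicator of $B_j$ proves Lemma 3.2. □

## References

Ali, A. and Tibshirani, R.J. (2019). The generalized lasso problem and uniqueness, *Electronic Journal of Statistics* **13**: 2307–2347.

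Besicovitch, A.S. (1940). On the linear independence of fractional powers of integers, *Journal of the London Mathematical Society* **15**: 3–6.

Chen, Z.-Z. and Kao, M.-Y. (2000). Reducing randomness via irrational numbers, *SIAM Journal on Computing* **29**: 1247–1256.

Dossal, C. (2012). A necessary and sufficient condition for exact sparse recovery by $\ell_1$ minimization, *Comptes Rendus Mathématique* **350**: 117–120.

Ewald, K. and Schneider, U. (2020). On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions, *Electronic Journal of Statistics* **14**: 944–969.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability, *Periodica Mathematica Hungarica* **8**: 197–211.

Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries, *Discrete and Computational Geometry* **2**: 127–151.

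Hunter, Z., Kwan, M., Sauermann, L. and Sawhney, M. (2025). On random matrices with large corank. arXiv:2510.12933.

Kahn, J., Komlós, J. and Szemerédi, E. (1995). On the probability that a random $\pm1$-matrix is singular, *Journal of the American Mathematical Society* **8**: 223–240.

Livshyts, G.V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding, *Journal d'Analyse Mathématique* **145**: 257–306.

Macbeath, A.M. (1953). On measure of sum sets II. The sum-theorem for the torus, *Proceedings of the Cambridge Philosophical Society* **49**: 40–43.

Odlyzko, A.M. (1988). On subspaces spanned by random selections of $\pm1$ vectors, *Journal of Combinatorial Theory, Series A* **47**: 124–133.

Osborne, M.R., Presnell, B. and Turlach, B.A. (2000). On the LASSO and its dual, *Journal of Computational and Graphical Statistics* **9**: 319–337. Theorem numbers refer to the version of June 1999.

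Rosset, S., Zhu, J. and Hastie, T. (2004). Boosting as a regularized path to a maximum margin classifier, *Journal of Machine Learning Research* **5**: 941–973.

Schneider, U. and Tardivel, P. (2022). The geometry of uniqueness, sparsity and clustering in penalized estimation, *Journal of Machine Learning Research* **23**. arXiv:2004.09106.

Servedio, R.A. (2007). Every linear threshold function has a low-weight approximator, *Computational Complexity* **16**: 180–209.

Tao, T. and Vu, V. (2006). On random $\pm1$ matrices: singularity and determinant, *Random Structures and Algorithms* **28**: 1–23.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso, *Journal of the Royal Statistical Society, Series B* **58**: 267–288.

Tibshirani, R.J. (2013). The lasso problem and uniqueness, *Electronic Journal of Statistics* **7**: 1456–1490.

Zhang, H., Yin, W. and Cheng, L. (2015). Necessary and sufficient conditions of solution uniqueness in 1-norm minimization, *Journal of Optimization Theory and Applications* **164**: 109–122.
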